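\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\CG}{\mathrm{CG}}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\square$\par\medskip}

\title{Weyl-type Convergence Estimates for Preconditioned\\ CG and MINRES on Edge Element Saddle-point Systems\\ of the Time-harmonic Maxwell Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze CG and MINRES with the preconditioner of Xiang, Zhang and Zou for the mixed edge element discretization of the time-harmonic Maxwell equations in a Lipschitz polyhedron $\Omega\subset\R^d$, $d=2,3$, of trivial topology. Arithmetic and inner solves are exact. Let $k$ be the wave number and $\eta>k^2$ the parameter of the preconditioner. For every $k$ we bound the residuals, on sufficiently fine meshes, by an explicit curve whose leading term depends on $\Omega$ only through its volume. As $k\to\infty$, both methods reach any fixed tolerance within $(1+o(1))|\Omega|k^{d-1}\sqrt\eta/(2^{d-1}\pi)$ steps, provided that $kh$ decays like a power of $k$, and that $\eta$ and the inverse distance to resonance grow at most polynomially. For CG a null set of data is excluded. We also prove lower bounds for moderate $\eta$. In every such polyhedron the curve is attained to leading order, with high probability, after a small random perturbation of the permeability. For most rectangles in vacuum, fine meshes and small fixed tolerances, the formula gives the worst-case number of iterations up to an arbitrarily small relative error. For most three-dimensional boxes it does so up to a further factor two.
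\end{abstract}

{\bf AMS subject classifications}: 65F10, 65N22, 65N30, 35P20

\section{Introduction}

The subject of this work is the iterative solution of the saddle-point system
\begin{equation}\label{eq:sys}
\cK\begin{pmatrix}u\\p\end{pmatrix}\equiv
\begin{pmatrix}A-k^2M&B^T\\B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}
=\begin{pmatrix}f\\g\end{pmatrix},\qquad u\in\R^n,\ p\in\R^m,
\end{equation}
which discretizes the Maxwell equations with wave number $k\ge0$,
\[
\curl\curl u-k^2u+\nabla p=J,\quad \dv u=0\ \text{ in }\Omega,\qquad
u\times \mathbf n=0,\quad p=0\ \text{ on }\partial\Omega .
\]
Here $\Omega\subset\R^d$, $d=2,3$, is a bounded, simply connected Lipschitz polyhedron with connected boundary. We use N\'ed\'elec elements of the first kind and the matching nodal elements, of a fixed order, on shape-regular simplicial meshes of maximal diameter $h$. The curl-curl matrix $A$, the mass matrix $M$, the discrete gradient $C$ and the discrete Laplacian $L$ satisfy \cite{GS,EG}
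\begin{equation}\label{eq:alg}
\ker A=\operatorname{range}C,\qquad MC=B^T,\qquad BC=L .
\end{equation}
The nonzero eigenvalues $\mu_1\le\dots\le\mu_{n-m}$ of $Au=\mu Mu$ are bounded below by a mesh-independent constant $\bar\alpha>0$. We assume that
\[
\gamma:=\min\{1,\ \min_j|\mu_j-k^2|\}>0 .
\]

Greif and Sch\"otzau \cite{GS} introduced block diagonal preconditioners for \eqref{eq:sys}. For $k=0$, Estrin and Greif \cite{EG} found an indefinite preconditioner that admits CG; see also \cite{GW} for conditions under which CG may be used. Xiang, Zhang and Zou \cite{XZZ} (published with Liang as \cite{LXZZ}) extended this construction to all $k$. With $\tau=\eta-k^2>0$ and $H=A+\tau M$, their preconditioner is
\begin{equation}\label{eq:P}
\cP^{-1}=\begin{pmatrix}H^{-1}(I-B^TL^{-1}C^T)&CL^{-1}\\L^{-1}C^T&k^2L^{-1}\end{pmatrix}.
\end{equation}
Their main result \cite[Theorems 3.2 and 3.5]{XZZ} states that $\cP^{-1}\cK$ has the eigenvalue $1$ with multiplicity $2m$, that its other eigenvalues lie between $(\bar\alpha-k^2)/(\bar\alpha+\tau)$ and $1$, and that CG is applicable if $k^2<\bar\alpha$. For larger $k$ this interval contains the origin and yields no convergence estimate. Their experiments nevertheless show CG to be as fast as MINRES beyond the threshold.

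For a fixed wave number, mesh-independent superlinear bounds follow from compactness. See \cite{AKM} for the Helmholtz equation, and Nguyen, Cools and Le \cite{NCL} for a theory covering edge elements. The bounds in \cite{NCL} involve the norm of an inverse operator and means of singular values. Laplace eigenvalues are used in \cite{FKLR} to obtain geometry-dependent bounds for convection-diffusion problems. In \cite{MGSS}, counting small eigenvalues gives frequency-explicit upper bounds for GMRES on boundary integral equations. To our knowledge, neither the leading term of the iteration number nor a lower bound for it has been obtained for \eqref{eq:sys}.

Our results are expressed through the quantities
\begin{equation}\label{eq:lstar}
c_\Omega=\frac{|\Omega|}{2^{d-1}\pi},\qquad \ell_*=c_\Omega k^{d-1}\sqrt\eta,
\end{equation}
\begin{equation}\label{eq:Phi}
\Phi_\ell=2\int_0^\infty\Big(\frac{\ell}{\sqrt{\eta+v^2}}-c_\Omega(k^2+v^2)^{(d-1)/2}\Big)_+dv .
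\end{equation}
Note that $\Phi_\ell>0$ exactly when $\ell>\ell_*$. We prove the following.
\begin{itemize}
\item For every $k$ and $\eta$, $\ell$ steps of MINRES or CG reduce the residual by the factor $e^{-\Phi_\ell}$, up to an explicit remainder, as long as the mesh resolves a frequency determined by $\ell$ (Theorem~\ref{th:up}). At most $(1+o(1))\ell_*$ steps are needed as $k\to\infty$, if $h\le k^{-1-a}$ for some $a>0$ and $\eta$, $1/\gamma$ are polynomially bounded (Corollary~\ref{co:count}).
\item In every $\Omega$, after a polynomially small random perturbation of the permeability, the logarithm of the residual reduction equals $-\Phi_\ell+o(\ell)$ with high probability. This requires $\tau=O(\ell^{2/d})$ and a resolving mesh of polynomial size (Theorem~\ref{th:two}).
\item For $\eta=O(k^2)$, large $k$, a small fixed tolerance and sufficiently fine meshes, the worst-case iteration number is close to $\ell_*$ for most rectangles. It lies essentially between $\ell_*/2$ and $\ell_*$ for most three-dimensional boxes. In every $\Omega$ it is close to $\ell_*$ after a suitable small relative perturbation of $A$ (Theorem~\ref{th:fixed}).
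\end{itemize}
Arithmetic and the solves with $H$ and $L$ are exact throughout. The lower bounds need separated eigenvalues, since Krylov methods do not see multiplicities. We do not claim them for every unperturbed domain.

The approach rests on the description of superlinear convergence by a constrained equilibrium measure, due to Beckermann and Kuijlaars \cite{BK1}. Its asymptotic sharpness for separated spectra is studied in \cite{BK2}, a version with several poles in \cite{BG}, and non-asymptotic bounds for positive definite matrices in \cite{BH}. Here the origin lies inside the spectrum, and the relevant eigenvalues are a vanishing fraction of all eigenvalues. We compute the measure in closed form, estimate the errors uniformly in the parameters, and verify the spectral hypotheses for edge elements. Fixed tolerances need an additional localization argument, because $\ell$-th root asymptotics do not detect them.

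Section~\ref{s:spec} describes the spectrum of $\cP^{-1}\cK$, and Section~\ref{s:meas} constructs the measure. The convergence results are proved in Section~\ref{s:conv} and compared with published iteration numbers in Section~\ref{s:num}. Two spectral estimates are proved in the Appendix. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Omega$, the shape regularity, the element order and the parameters declared fixed.

\section{The spectrum of $\cP^{-1}\cK$ and the residuals}\label{s:spec}

Multiplying out with \eqref{eq:alg} gives, as in \cite{XZZ},
\[
\cP^{-1}\cK=\operatorname{diag}\big(H^{-1}(A+\eta B^TL^{-1}B-k^2M),\ I\big).
\]
This matrix is self-adjoint for $\langle x,x'\rangle=x^T\operatorname{diag}(H,I)x'$, and residuals are measured in the corresponding norm. Since $HC=\tau B^T$, it fixes all vectors $(Cq,p)$. If $Au_j=\mu_jMu_j$, then $Bu_j=\mu_j^{-1}C^TAu_j=0$. Hence $(u_j,0)$ is an eigenvector with eigenvalue
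\begin{equation}\label{eq:lam}
\lambda_j=\frac{\mu_j-k^2}{\mu_j+\tau}.
\end{equation}
These vectors span the whole space. To describe the distribution of the $\mu_j$, put
\[
I_d=\int_0^{\pi/2}\sin^d\phi\,d\phi,\qquad \sigma_c(\mu)=\frac{2I_d}{\pi}\,c\,\mu^{d/2}\quad(c>0).
\]
Thus $\sigma_{c_\Omega}(\mu)$ equals $|\Omega|\mu/(4\pi)$ for $d=2$ and $|\Omega|\mu^{3/2}/(3\pi^2)$ for $d=3$. Let $N_h(\mu)=\#\{j:\mu_j\le\mu\}$. The following discrete Weyl law is proved in the Appendix.

\begin{thm}\label{th:weyl}
There is $c_0>0$ such that, for $1\le\kappa\le c_0/h$,
\[
\sup_{0\le\mu\le\kappa^2}|N_h(\mu)-\sigma_{c_\Omega}(\mu)|\lesssim D(\kappa):=\kappa^d\big(\kappa^{-2/3}+(\kappa h)^{1/3}\big).
\]
\end{thm}

Let $r_\ell$ and $r_\ell^{\CG}$ be the preconditioned residuals of MINRES and CG in this inner product. The CG iterate is the Galerkin iterate, and $\|r_\ell^{\CG}\|=\infty$ if it does not exist. Define
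\[
E_\ell=\sup_{\|r_0\|=1}\|r_\ell\|,\qquad E_\ell^{\CG}=\sup_{\|r_0\|=1}\ \min_{j\le\ell}\|r_j^{\CG}\|.
\]
The iteration numbers $\ell(\varepsilon)$ and $\ell^{\CG}(\varepsilon)$ are the first indices at which these quantities are at most $\varepsilon$. The known identity $\|r_\ell\|^{-2}=\sum_{j\le\ell}\|r_j^{\CG}\|^{-2}$ does not require definiteness. As observed by Chen and Meurant \cite{CM}, it gives
\begin{equation}\label{eq:cg}
\|r_\ell\|\le\min_{j\le\ell}\|r_j^{\CG}\|\le\sqrt{\ell+1}\,\|r_\ell\| .
\end{equation}

For almost every $r_0$ the CG recurrences do not break down. Indeed, they can fail at step $j$ only if $\det\big(\langle(\cP^{-1}\cK)^{i+i'+1}r_0,r_0\rangle\big)_{0\le i,i'<j}=0$, where $j$ is at most the number of distinct eigenvalues. This determinant is a polynomial in $r_0$. For a sum of $j$ unit eigenvectors with distinct eigenvalues, it equals the product of these eigenvalues times a squared Vandermonde determinant. So it does not vanish identically.

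Under the substitution \eqref{eq:lam}, the residual polynomials of degree at most $\ell$ become the functions
\[
\mathcal R_\ell=\{R(\mu)=q(\mu)/(\mu+\tau)^\ell:\ \deg q\le\ell,\ R(k^2)=1\},
\]
and $\lambda=1$ corresponds to $\mu=\infty$. Therefore
\begin{equation}\label{eq:minmax}
E_\ell\le\max\{|R(\infty)|,\ \max_j|R(\mu_j)|\}\qquad\text{for all }R\in\mathcal R_\ell .
\end{equation}
For lower bounds we use a standard dual statement.

\begin{lem}\label{le:dual}
Let $z_i$ be distinct numbers among the $\mu_j$, with unit eigenvectors $e_i$ of $\cP^{-1}\cK$. Suppose that $\sum_iw_iR(z_i)=1$ for all $R\in\mathcal R_\ell$, and put $W=\sum_i|w_i|$. Then $E_\ell\ge1/W$, and $\|r_\ell\|\ge\min_i|\langle r_0,e_i\rangle|/W$ for every $r_0$.
\end{lem}
\begin{pf}
Let $R$ belong to $r_\ell$. Some $i$ has $|R(z_i)|\ge1/W$, which proves the second claim. For $r_0=\sum_i(|w_i|/W)^{1/2}e_i$, the Cauchy--Schwarz inequality gives $1\le\sum_i|w_i||R(z_i)|\le W\|r_\ell\|$.
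\end{pf}

\section{Computing the equilibrium measure}\label{s:meas}

In this section $c>0$ is fixed and $\sigma=\sigma_c$. Constants are uniform for $c$ in compact subsets of $(0,\infty)$. We allow different shifts $\tau_1,\dots,\tau_\ell>0$, as they will be needed in Subsection~\ref{s:fixed}. Define $\kappa>0$, $T$ and $\Phi$ by
\begin{equation}\label{eq:kappa}
\sum_{i=1}^\ell(\kappa^2+\tau_i)^{-1/2}=c\kappa^{d-1},\qquad T=\max_i(1+\tau_i/\kappa^2)^{1/2},
\end{equation}
\[
\Phi(\mu)=2\int_0^\infty\Big(\sum_{i=1}^\ell(\mu+\tau_i+v^2)^{-1/2}-c(\mu+v^2)^{(d-1)/2}\Big)_+dv,\qquad\mu\ge0 .
\]
Then $c\kappa^d\le\ell\le cT\kappa^d$ and $\Phi\ge0$, and $\Phi(\mu)=0$ for $\mu\ge\kappa^2$. If $c=c_\Omega$ and all $\tau_i=\tau$, then $\Phi(k^2)=\Phi_\ell$. We write $\nu(\mu)$ for the mass that a measure $\nu$ gives to $[0,\mu]$.

\begin{lem}\label{le:nu}
There is a positive measure $\nu$ of mass $\ell$ on $[0,\infty)$ whose density satisfies $\nu'\le\sigma'$ everywhere, $\nu'=\sigma'$ on $(0,\kappa^2)$, and $\nu'(z)\lesssim\ell T\kappa z^{-3/2}$ for $z\ge2\kappa^2$. Moreover,
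\begin{equation}\label{eq:pot}
\int\log|\mu-z|\,d\nu(z)-\sum_{i=1}^\ell\log(\mu+\tau_i)=\Phi(\mu),\qquad\mu\ge0 .
\end{equation}
\end{lem}
\begin{pf}
Let $\psi_{s,\tau}$ be the measure on $(s^2,\infty)$ with density
$\sqrt{s^2+\tau}\big/\big(\pi(z+\tau)\sqrt{z-s^2}\big)$.
The substitution $x=(s^2+\tau)/(z+\tau)$ turns it into the arcsine distribution on $(0,1)$. For $x_0\ge0$, the mean of $\log(|x_0-x|/x)$ under that distribution is $2\arsinh\sqrt{(x_0-1)_+}$. Hence
\begin{equation}\label{eq:green}
\int\log\frac{|\mu-z|}{\mu+\tau}\,d\psi_{s,\tau}(z)=2\int_0^{\sqrt{(s^2-\mu)_+}}\frac{dv}{\sqrt{\mu+\tau+v^2}} .
\end{equation}
Set
\[
n_i(s)=\frac{s^{d-1}\sqrt{s^2+\tau_i}}{\kappa^{d-1}\sqrt{\kappa^2+\tau_i}},\qquad
\nu=\sum_{i=1}^\ell\int_0^\kappa\psi_{s,\tau_i}\,dn_i(s).
\]
The total mass and the bound for $z\ge2\kappa^2$ are immediate. The density is
\[
\nu'(z)=\sum_i\frac{\kappa^{1-d}(\kappa^2+\tau_i)^{-1/2}}{\pi(z+\tau_i)}
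\int_0^{\min(\kappa,\sqrt z)}\frac{d\,s^d+(d-1)\tau_is^{d-2}}{\sqrt{z-s^2}}\,ds .
\]
Since $dI_d=(d-1)I_{d-2}$, the integral up to $\sqrt z$ equals $dI_dz^{d/2-1}(z+\tau_i)$. By \eqref{eq:kappa}, this gives $\nu'\le\sigma'$, with equality for $z<\kappa^2$.

By \eqref{eq:green} and Fubini's theorem, the left-hand side of \eqref{eq:pot} equals
\[
2\sum_i\int_0^{\sqrt{(\kappa^2-\mu)_+}}\frac{1-n_i(\sqrt{\mu+v^2})}{\sqrt{\mu+\tau_i+v^2}}\,dv .
\]
This is $\Phi(\mu)$, because $\sum_in_i(s)(s^2+\tau_i)^{-1/2}=cs^{d-1}$.
\end{pf}

Next we replace $\nu$ by point masses. For a finite family $Z\subset[0,\infty)$, let $N_Z(\mu)$ count its points in $[0,\mu]$. If $Z$ has $\ell$ points, put
\[
R_Z(\mu)=\prod_{z\in Z}(\mu-z)\Big/\prod_{i=1}^\ell(\mu+\tau_i).
\]
Let $y$ be a real M\"obius map with a negative pole. Then $\log|y(\mu)-y(z)|-\log|\mu-z|$ is a function of $\mu$ plus a function of $z$. As $d(N_Z-\nu)$ has total mass zero, \eqref{eq:pot} yields
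\begin{equation}\label{eq:V}
\log|R_Z(\mu)|=\Phi(\mu)+V(\mu)+\text{const},\quad V(\mu)=\int\log|y(\mu)-y(z)|\,d(N_Z-\nu)(z).
\end{equation}

\begin{lem}\label{le:disc}
Let $y(z)=z/(z+\kappa^2)$, and let $Z$ have $\ell$ points with $\sup|N_Z-\nu|\le D$, where $D\ge1$. Suppose that $\mu'\ge0$ and $|y(\mu')-y(z)|\ge\zeta$ for all $z\in Z$, where $0<\zeta\le1/2$. Then, for all $\mu\ge0$,
\[
\log\big|R_Z(\mu)/R_Z(\mu')\big|\le\Phi(\mu)-\Phi(\mu')+O\big(D\log(\ell T/\zeta)\big).
\]
\end{lem}
\begin{pf}
We may replace $\zeta$ by $\min\{\zeta,(\ell T)^{-2}\}$. Define $V_\zeta$ like $V$, but with the kernel $\log\max\{|y(\mu)-y(z)|,\zeta\}$. This kernel has total variation at most $2\log(1/\zeta)$ in $z$. Integration by parts gives $|V_\zeta|\le2D\log(1/\zeta)$.

By Lemma~\ref{le:nu}, the density of $\nu$ in the variable $y$ is $O(\ell T(1-y)^{-1/2})$. So truncation increases the integral against $\nu$ by at most $O(\ell T\sqrt\zeta)=O(1)$. It does not decrease the sum over $Z$, and it leaves that sum unchanged at $\mu'$. Thus $V(\mu)\le V_\zeta(\mu)+O(1)$ and $V(\mu')\ge V_\zeta(\mu')$. Now apply \eqref{eq:V}.
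\end{pf}

For lower bounds the points have to be chosen among the eigenvalues.

\begin{lem}\label{le:sel}
Fix $0<\rho<1$ and put $\Lambda=\kappa^{2+2d\rho}$. Let $T\lesssim1$ and $\mu_0\in[0,\Lambda]$. Let $S\subset(0,\infty)$ be a finite set such that $X=N_S-\sigma$ satisfies $|X|\lesssim\kappa^{d(1-\rho)}$ on $[0,2\Lambda]$. For large $\kappa$ there is a set $Z\subset S\cap[0,2\Lambda]$ of $\ell+1$ points such that $G=N_Z-\nu$ satisfies
\[
\sup|G|\lesssim\kappa^{d(1-\rho)},\qquad |G(\mu)-G(\mu_0)|\le2+|X(\mu)-X(\mu_0)|\quad(0\le\mu\le\Lambda).
\]
\end{lem}
\begin{pf}
Let $\varphi=\nu\circ\sigma^{-1}$, extended by zero to negative arguments. It is nondecreasing, $1$-Lipschitz and at most $\ell$. Select the $j$-th point of $S\cap[0,\Lambda]$ whenever $\lfloor\varphi(j-X(\mu_0))\rfloor>\lfloor\varphi(j-1-X(\mu_0))\rfloor$. For $\mu\le\Lambda$, the number of selected points in $[0,\mu]$ is
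\[
\big\lfloor\varphi\big(\sigma(\mu)+X(\mu)-X(\mu_0)\big)\big\rfloor-\big\lfloor\varphi(-X(\mu_0))\big\rfloor .
\]
This gives both estimates on $[0,\Lambda]$.

By Lemma~\ref{le:nu}, $\ell-\nu(\Lambda)\lesssim\ell\kappa\Lambda^{-1/2}\lesssim\kappa^{d(1-\rho)}$. Hence only $O(\kappa^{d(1-\rho)})$ points are missing. We take them from $S\cap(\Lambda,2\Lambda]$, which has $\gtrsim\Lambda^{d/2}$ points. The bound on $|G|$ then holds beyond $\Lambda$ as well.
\end{pf}

For such a set $Z=\{z_0,\dots,z_\ell\}$ write $Z_i=Z\setminus\{z_i\}$. For every $R=q/\prod_i(\mu+\tau_i)$ with $\deg q\le\ell$, Lagrange's formula reads
\begin{equation}\label{eq:lag}
R(k^2)=\sum_{i=0}^\ell w_iR(z_i),\qquad w_i=R_{Z_i}(k^2)/R_{Z_i}(z_i).
\end{equation}

\section{Convergence estimates and their sharpness}\label{s:conv}

\subsection{Upper bounds for general wave numbers}

\begin{thm}\label{th:up}
There are constants $\kappa_0\ge1$ and $c_1>0$ with the following property. Let $k\ge0$, $\eta>k^2$ and $\ell\ge1$, and define $\kappa$ by $\ell=c_\Omega\kappa^{d-1}\sqrt{\kappa^2+\tau}$. If $\kappa_0\le\kappa\le c_1/h$, then
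\[
\log E_\ell\le\log E_\ell^{\CG}\le-\Phi_\ell+O\Big(\kappa^d\big(\kappa^{-2/3}+(\kappa h)^{1/3}\big)\log\frac{2\ell}{\gamma}\Big).
\]
All constants are independent of $k$, $\eta$, $h$ and $\ell$.
\end{thm}
\begin{pf}
If $k\ge\kappa$, then $\Phi_\ell=0$ and there is nothing to prove. Otherwise we use Section~\ref{s:meas} with $c=c_\Omega$ and $\tau_i=\tau$. Then $T=\ell/(c_\Omega\kappa^d)\lesssim\ell$. Since $\sigma(\kappa^2)\le c_\Omega\kappa^d/2\le\ell/2$, Theorem~\ref{th:weyl} gives $j_0:=N_h(\kappa^2)\le\ell$ if $\kappa_0$ is large and $c_1$ is small. Let $Z$ consist of
\[
\mu_1,\dots,\mu_{j_0}\qquad\text{and}\qquad\max\{\kappa^2+1,\ \nu^{-1}(j-\tfrac12)\},\quad j_0<j\le\ell .
\]
On $[0,\kappa^2]$ we have $N_Z-\nu=N_h-\sigma$. The interval $[\kappa^2,\kappa^2+1]$ has $\nu$-mass $O(\kappa^{d-2})$. Beyond it, $N_Z=\max\{j_0,\lfloor\nu+\frac12\rfloor\}$. Thus $\sup|N_Z-\nu|\lesssim D(\kappa)$.

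Every point of $Z$ has distance at least $\gamma$ from $k^2$, and $y'\ge1/(9\kappa^2)$ on $[0,2\kappa^2]$. So Lemma~\ref{le:disc} applies with $\mu'=k^2$ and $\zeta=\gamma/(9\kappa^2)$. The function $R=R_Z/R_Z(k^2)\in\mathcal R_\ell$ vanishes at all $\mu_j\le\kappa^2$. On $[\kappa^2,\infty]$ it satisfies
\[
\log|R|\le-\Phi_\ell+O\big(D(\kappa)\log(2\ell/\gamma)\big).
\]
The result follows from \eqref{eq:minmax} and \eqref{eq:cg}.
\end{pf}

The mesh enters this proof only through Theorem~\ref{th:weyl}. The proof therefore applies to any positive semidefinite $A$ satisfying \eqref{eq:alg}, with $D(\kappa)$ replaced by any bound $D$ for $\sup_{[0,\kappa^2]}|N_h-\sigma_{c_\Omega}|$ such that $\kappa^{d-2}\le D\le c_\Omega\kappa^d/2$. We use this observation below.

\begin{coro}\label{co:count}
Fix $a>0$ and $b>2$. Let $k\to\infty$ with $h\le k^{-1-a}$, $k^2<\eta\le k^b$, $\gamma\ge k^{-b}$ and $\log(1/\varepsilon)=o(k^d)$. Then
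\[
\ell(\varepsilon)\le\ell^{\CG}(\varepsilon)\le(1+o(1))\,\frac{|\Omega|\,k^{d-1}\sqrt\eta}{2^{d-1}\pi}.
\]
\end{coro}
\begin{pf}
Fix $\theta\in(0,1)$ and let $\ell=\lceil(1+\theta)\ell_*\rceil$. Then $k\le\kappa\le3k$ for large $k$, so the remainder in Theorem~\ref{th:up} is $o(k^d)$. Since $\eta>k^2$, the substitution $v=ks$ in \eqref{eq:Phi} gives
\[
\Phi_\ell\ge2c_\Omega k^d\int_0^\infty\big((1+\theta)(1+s^2)^{-1/2}-(1+s^2)^{(d-1)/2}\big)_+ds .
\]
The integral is positive, so $E_\ell^{\CG}\le\varepsilon$ for large $k$.
\end{pf}

The condition on $\gamma$ is mild. For a given mesh with $h\le(2k_1)^{-1-a}$ and large $k_1$, Theorem~\ref{th:weyl} shows that it excludes a set of $k\in[k_1,2k_1]$ of measure $O(k_1^{d-1-b})$.

\subsection{Sharpness of the convergence curve}

Choose a fixed quadrature rule with positive weights that is exact for the curl-curl term. It gives $A=\sum_{i=1}^qa_ia_i^T$, where $a_i^Tu$ is a multiple of one component of $\curl u$ at one quadrature point. Consider
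\[
A_\omega=\sum_{i=1}^q\omega_ia_ia_i^T,\qquad\omega_i\ \text{independent and uniform in }[1,1+\delta],\quad0<\delta\le1 .
\]
For lowest order elements and the one-point rule, $A_\omega$ is the curl-curl matrix of a medium with elementwise constant, diagonal permeability. Since $A\le A_\omega\le(1+\delta)A$, the relations \eqref{eq:alg} persist, and each $\mu_j$ is multiplied by a factor in $[1,1+\delta]$.

The next lemma adapts the estimates of Wegner and Minami \cite{Min}. Its proof follows Combes, Germinet and Klein \cite{CGK}.

\begin{lem}\label{le:min}
Let $N$ be the number of eigenvalues of $A_\omega u=\mu Mu$ in an interval $I\subset[\bar\alpha,\infty)$, and put $\xi=2q|I|/(\bar\alpha\delta)$. Then $\mathbb EN\le\xi$ and $\mathbb E[N(N-1)]\le\xi^2$.
\end{lem}
\begin{pf}
After a change of basis, $M$ is the identity. Put $F_i=a_i^T\mathbf 1_I(A_\omega)a_i$. Then $\bar\alpha N\le\operatorname{tr}(A_\omega\mathbf 1_I(A_\omega))\le2\sum_iF_i$.

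Fix all weights but $\omega_i$. The ordered eigenvalues are nondecreasing Lipschitz functions of $\omega_i$. Almost everywhere, $F_i$ is the sum of the derivatives of those that lie in $I$. By interlacing, their ranges have disjoint interiors. Hence $\int F_i\,d\omega_i\le|I|$, which proves the first claim.

Let $N_i$ be the count obtained when $\omega_i$ is replaced by an independent copy. It does not depend on $\omega_i$, and $N-1\le N_i$ by interlacing. Therefore
$\mathbb E[N(N-1)]\le(2/\bar\alpha)\sum_i\mathbb E[F_iN_i]\le\xi\,\mathbb EN\le\xi^2$.
\end{pf}

\begin{thm}\label{th:two}
Fix $0<a\le1\le b$, and let $\ell$ be large. Let $k\ge0$ be arbitrary. Suppose that the mesh has at most $\ell^b$ elements and that
\[
0<\eta-k^2\le b\,\ell^{2/d},\qquad h\le\ell^{-1/d-a},\qquad\ell^{-b}\le\delta\le\ell^{-a}.
\]
Replace $A$ by $A_\omega$ in \eqref{eq:sys} and \eqref{eq:P}. With probability at least $1-1/\ell$, the matrix $\cK$ is nonsingular and both $\log E_\ell$ and $\log E_\ell^{\CG}$ equal
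\begin{equation}\label{eq:law}
-\Phi_\ell+O(\ell^{1-a/20}\log\ell).
\end{equation}
If $r_0$ is drawn uniformly from the unit sphere, then $\log\|r_\ell\|$ and $\log\min_{j\le\ell}\|r_j^{\CG}\|$ equal \eqref{eq:law} with probability at least $1-2/\ell$.
\end{thm}
\begin{pf}
Take $c=c_\Omega$, $\tau_i=\tau$, $\rho=a/20$ and $\Lambda=\kappa^{2+2d\rho}$. The bound on $\tau$ gives $\kappa^d\asymp\ell$ and $T\lesssim1$. Apply Theorem~\ref{th:weyl} at $\sqrt{2\Lambda}\asymp\ell^{1/d+\rho}$. On $[0,2\Lambda]$, the counting function of $A_\omega$ then differs from $\sigma$ by
\[
O\big(\ell^{1+d\rho}(\ell^{-2/9}+\ell^{(\rho-a)/3}+\delta)\big)=O(\ell^{1-\rho}).
\]

For $0<s<1$, cover $[\bar\alpha,2\Lambda]$ by $O(\Lambda/s)$ intervals of length $2s$, each shifted by $s$ from the previous one. By Lemma~\ref{le:min}, two eigenvalues in this range are within $s$ of each other with probability $O(\Lambda q^2s/\delta^2)$. Also, $\gamma<s$ has probability $O(qs/\delta)$. Take $s=\ell^{-b'}$ with a large fixed $b'$. With probability at least $1-1/\ell$ neither event occurs, and we assume this from now on.

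The upper bound in \eqref{eq:law} follows from the proof of Theorem~\ref{th:up}. For the lower bound, select $Z$ among the eigenvalues by Lemma~\ref{le:sel} with $\mu_0=0$. Apply Lemma~\ref{le:disc} to $Z_i$ with $\mu=k^2$, $\mu'=z_i$ and $\zeta$ a fixed negative power of $\ell$. Since $\Phi(z_i)\ge0$, the coefficients in \eqref{eq:lag} satisfy
\[
\log|w_i|\le\Phi_\ell+O(\ell^{1-\rho}\log\ell).
\]
Lemma~\ref{le:dual} gives the lower bound for $E_\ell$.

Finally, $n+m\lesssim\ell^b$. So a uniformly distributed $r_0$ satisfies $|\langle r_0,e_i\rangle|\ge\ell^{-b-3}$ for all $0\le i\le\ell$ with probability at least $1-1/\ell$. The second part of Lemma~\ref{le:dual} and \eqref{eq:cg} complete the proof.
\end{pf}

For $\kappa\ge k$ and $w=\sqrt{\kappa^2-k^2}$, formula \eqref{eq:Phi} reads
\begin{equation}\label{eq:closed}
\Phi_\ell=2\ell\arsinh(w/\sqrt\eta)-2c_\Omega\int_0^w(k^2+v^2)^{(d-1)/2}dv .
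\end{equation}
If $k$ and $\eta$ are fixed and $\ell\to\infty$, then $c_\Omega\kappa^d/\ell\to1$ and $\Phi_\ell/\ell=\log(4\kappa^2/\eta)-2/d+o(1)$. In the setting of Theorem~\ref{th:two}, the superlinear rate is therefore
\[
E_\ell^{1/\ell}=(1+o(1))\,\frac\eta4\Big(\frac{e\,c_\Omega}{\ell}\Big)^{2/d}.
\]
Without the perturbation, Theorem~\ref{th:up} gives the same expression as an upper bound, provided that $h\le\ell^{-1/d-a}$ and $\gamma\ge\ell^{-b}$. This covers the definite range of \cite{XZZ} and the case $k=0$ of \cite{EG}.

\subsection{Sharpness for a fixed tolerance}\label{s:fixed}

The remainder in \eqref{eq:law} is too large to exclude a fixed reduction of the residual before step $\ell_*$. For this we need information near $k^2$ on the scale of the mean eigenvalue spacing. Put
\[
t(\mu)=k^d\,\frac{\mu-k^2}{\mu+k^2}.
\]
Let $c>0$, $0<\rho<1$ and $\Gamma\ge1$. We call a set $S\subset(0,\infty)$ \emph{$(c,\rho,\Gamma)$-regular at $k$} if, with $X=N_S-\sigma_c$,
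\begin{align}
|X(\mu)-X(k^2)|&\le\Gamma(1+|t(\mu)|)^{1-\rho},\label{eq:R1}\\
|t(z)-t(z')|&\ge\Gamma^{-1}(1+|t(z)|)^{-\Gamma}\label{eq:R2}
\end{align}
for all $\mu$ and all distinct $z,z'\in S$ in $[0,2k^{2+2d\rho}]$.

\begin{prop}\label{pr:stag}
Fix $c,\rho,\Gamma$, $b>1$ and $\theta\in(0,1)$. There is $\varepsilon_0>0$ such that the following holds for large $k$. If $k^2<\eta\le bk^2$ and some subset of $\{\mu_j\}$ is $(c,\rho,\Gamma)$-regular at $k$, then
\[
E_\ell\ge\varepsilon_0\qquad\text{for all }\ell\le(1-\theta)ck^{d-1}\sqrt\eta .
\]
\end{prop}
\begin{pf}
We use the spare degrees to localize Lagrange's formula. Let $\ell_1=\lfloor\theta ck^d\rfloor$. Apply Section~\ref{s:meas} with $\ell+\ell_1$ shifts, of which $\ell$ equal $\tau$ and $\ell_1$ equal $k^2$. Since $\ell/\sqrt\eta+\ell_1/(\sqrt2k)\le ck^{d-1}$, we have $\kappa\le k$, and hence $\Phi(k^2)=0$. Moreover $c\kappa^{d-1}\ge\ell_1/(\sqrt2k)$, so $\kappa\asymp k$ and $T\lesssim1$.

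As $X(0)=0$ and $|t|\le k^d$, condition \eqref{eq:R1} implies the hypothesis of Lemma~\ref{le:sel}. Choose $Z$ by that lemma with $\mu_0=k^2$, and put $t_i=t(z_i)$. We claim that the coefficients in \eqref{eq:lag} satisfy
\begin{equation}\label{eq:wi}
\log|w_i|\le O\big((1+|t_i|)^{1-\rho}\log(2+|t_i|)\big).
\end{equation}

To prove this, define $F(t(\mu))=(N_{Z_i}-\nu)(\mu)-(N_{Z_i}-\nu)(k^2)$, and extend $F$ by its end values to $\R$. Then
\[
|F(t)|\lesssim(1+|t|)^{1-\rho}.
\]
For $\mu\le\Lambda$ this follows from \eqref{eq:R1} and the second estimate of Lemma~\ref{le:sel}. For $\mu>\Lambda$ it follows from the first estimate, because $t(\mu)\ge k^d/2$ there. Put $\zeta=\Gamma^{-1}(1+|t_i|)^{-\Gamma}$ and
\[
\chi(t)=\log\max\{|t|,1\}-\log\max\{|t-t_i|,\zeta\}.
\]
Use \eqref{eq:V} for $Z_i$ with $y=t$, and truncate as in Lemma~\ref{le:disc}. The truncation at $0$ costs $O(1)$, since $\nu'\le\sigma'$ gives $\nu$ a bounded density in $t$ on $[-1,1]$. By \eqref{eq:R2}, the truncation at $t_i$ does not change the sum over $Z_i$. With $\Phi(k^2)=0\le\Phi(z_i)$ we obtain
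\[
\log|w_i|\le\int\chi\,dF+O(1)=-\int_\R\chi'F\,dt+O(1).
\]
On $|t|\le2(1+|t_i|)$ the variation of $\chi$ is $O(\log(2+|t_i|))$. Outside this interval $|\chi'(t)|\le2|t_i|/t^2$. This proves \eqref{eq:wi}.

Next we construct a fast decreasing polynomial, in the sense of \cite{IT}. Let $s=1-\rho/2$ and $m_j=\lfloor c_2\ell_1j^{-1/s}\rfloor$, where $2c_2\sum_{j\ge1}j^{-1/s}=1$. Then
\[
P(x)=\prod_{j\ge1}\frac{\sin((2m_j+1)\arcsin x)}{(2m_j+1)x}
\]
is a polynomial of degree at most $\ell_1$ with $P(0)=1$. On $[-1,1]$ each factor has modulus at most $1$. It has modulus at most $1/e$ if $j\le(c_2\ell_1|x|/e)^s$. Hence $|P(t/k^d)|\le\exp(1-c_3|t|^s)$ for $|t|\le k^d$, with a fixed $c_3>0$.

For $R\in\mathcal R_\ell$, formula \eqref{eq:lag} applies to $R(\mu)P(t(\mu)/k^d)$ and gives
\[
1=\sum_iw_iP(t_i/k^d)R(z_i).
\]
By \eqref{eq:R2}, at most $O((1+x)^{\Gamma+1})$ of the $t_i$ lie in $[-x,x]$. Since $s>1-\rho$, estimate \eqref{eq:wi} yields $\sum_i|w_iP(t_i/k^d)|\lesssim1$. Lemma~\ref{le:dual} finishes the proof.
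\end{pf}

For $\beta\in[1,2]^d$ let $\Omega_\beta=\prod_i(0,\pi/\sqrt{\beta_i})$ and $Q_\beta(\xi)=\sum_i\beta_i\xi_i^2$. The Maxwell eigenvalues of $\Omega_\beta$ are the numbers $Q_\beta(l)$, $l\in\mathbb N_0^d$. Such a number is counted $d-1$ times if all $l_i\ge1$, once if exactly one $l_i$ vanishes, and not at all otherwise. The following lemma is proved in the Appendix.

\begin{lem}\label{le:box}
Let $\beta$ be uniformly distributed in $[1,2]^d$, and fix $p\in(0,1)$. There is $\Gamma$ such that, for each large $k$, the following holds with probability at least $1-p$. The numbers $Q_\beta(l)$, $l\in\mathbb N^d$, are distinct and form a $(c_{\Omega_\beta}/(d-1),1/16,\Gamma)$-regular set at $k$. Moreover, all Maxwell eigenvalues have distance at least $k^{-d}$ from $k^2$.
\end{lem}

\begin{thm}\label{th:fixed}
Fix $\theta,p\in(0,1)$, $0<a\le1$ and $b>1$. There is $\varepsilon_0>0$ such that the following statements hold for each fixed $\varepsilon\in(0,\varepsilon_0)$, all large $k$ and $k^2<\eta\le bk^2$.

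{\rm(i)} Let $\Omega=\Omega_\beta$. For a set of $\beta\in[1,2]^d$ of measure at least $1-p$, depending on $k$, and for all sufficiently fine meshes,
\[
\frac{1-\theta}{d-1}\,\ell_*\le\ell(\varepsilon)\le\ell^{\CG}(\varepsilon)\le(1+\theta)\ell_* .
\]

{\rm(ii)} Let $\Omega$ be any fixed polyhedron as in Section 1, on which $\varepsilon_0$ may depend, and let $h\le k^{-1-a}$. There is a symmetric matrix $\tilde A$, not necessarily sparse, with $|u^T(\tilde A-A)u|\lesssim k^{-a/6}u^TAu$ for all $u$, such that with $\tilde A$ in place of $A$
\[
(1-\theta)\ell_*\le\ell(\varepsilon)\le\ell^{\CG}(\varepsilon)\le(1+\theta)\ell_* .
\]
\end{thm}
\begin{pf}
(i) Take $\beta$ as in Lemma~\ref{le:box}. By \eqref{eq:comp} below, each discrete eigenvalue converges to the corresponding Maxwell eigenvalue as $h\to0$. On fine meshes, the approximations of the numbers $Q_\beta(l)\le2k^{2+d/8}$, $l\in\mathbb N^d$, therefore form a regular set with $\Gamma$ replaced by $2\Gamma+2$. Also $\gamma\ge k^{-d}/2$. Proposition~\ref{pr:stag} gives the lower bound.

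Counting lattice points gives $N_h=\sigma_{c_\Omega}+O(k^{d-1})$ on $[0,9k^2]$ for fine meshes, with a constant independent of $\beta$. The proof of Corollary~\ref{co:count} then gives the upper bound.

(ii) Let $\rho=a/10$ and $\sigma=\sigma_{c_\Omega}$. Theorem~\ref{th:weyl} with $\kappa^2=\mu$ gives $N_h(\mu)=(1+O(k^{-a/6}))\sigma(\mu)$ for $k^{2-2\rho}/2\le\mu\le4k^{2+2d\rho}$. Hence
\[
\mu_j=(1+O(k^{-a/6}))\sigma^{-1}(j)\qquad\text{if }k^{2-2\rho}\le\sigma^{-1}(j)\le3k^{2+2d\rho}.
\]
Choose $\vartheta\in[0,1)$ with $\sigma(k^2)-\vartheta\in\mathbb Z+\frac12$. Define $\tilde A$ by replacing these $\mu_j$ by $\sigma^{-1}(j+\vartheta)$, keeping the other eigenvalues and all eigenvectors. Then \eqref{eq:alg} persists, $\gamma\gtrsim k^{2-d}$, and the counting function is $\sigma+O(k^{d-a/6})$ on $[0,9k^2]$. The upper bound follows as before.

Let $S$ be the set of replaced eigenvalues. The left-hand side of \eqref{eq:R1} is $O(1)$ for $\mu\ge k^{2-2\rho}$. For smaller $\mu$ it is $O(k^{d(1-\rho)})$, and there $|t|\asymp k^d$. In the variable $t$, the gaps of $S$ are $\gtrsim1$ on $[k^2/4,4k^2]$. Elsewhere they exceed a fixed negative power of $k$, and again $|t|\asymp k^d$. So $S$ is $(c_\Omega,\rho,\Gamma)$-regular with a fixed $\Gamma$, and Proposition~\ref{pr:stag} applies.
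\end{pf}

We close with the block diagonal preconditioner $\mathcal M=\operatorname{diag}(H,L/\eta)$, with which $\cP$ is compared in \cite{XZZ}. By \eqref{eq:alg}, the matrix $\mathcal M^{-1}\cK$ has the eigenvalues \eqref{eq:lam}, together with $1$ and $-\eta/\tau$. So our lower bounds for $E_\ell$ hold for it unchanged, in the $\mathcal M$-norm. The factor $1+\tau\lambda/\eta$ annihilates the extra eigenvalue and has modulus at most $2$ at the others. Thus the upper bounds hold after one more step, with a factor $2$. In the situations where $\ell_*$ was shown to be sharp, the two preconditioners need the same number of iterations to leading order.

\section{Numerical comparison}\label{s:num}

We compare \eqref{eq:Phi} with the iteration numbers reported in \cite[Table 1, Mesh G5]{XZZ}; no new experiments were run. There $\Omega=(-1,1)^2$, $\eta=k^2+1$, and the tolerance is $10^{-6}$. The last row below is the real solution $\ell$ of $\Phi_\ell=\log10^6$, computed from \eqref{eq:closed} with $c_\Omega=2/\pi$. No parameter is fitted.

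\begin{center}
\begin{tabular}{lcccccc}
\hline
$k$&0&1&1.55&1.6&2&4\\\hline
CG with $\cP$ \cite{XZZ}&5&6&9&9&11&23\\
MINRES with $\cP$ \cite{XZZ}&5&6&9&9&11&21\\
$\Phi_\ell=\log10^6$&5.4&7.0&8.8&9.0&10.6&21.6\\\hline
\end{tabular}
\end{center}

The agreement is an illustration and does not follow from our theorems. The wave numbers are small, and \cite{XZZ} uses one right-hand side and the Euclidean norm of the unpreconditioned residual.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:weyl}}

Weyl's law for the Maxwell operator in Lipschitz domains goes back to Birman and Solomyak; see \cite{Fil}, and \cite{Ven} for a remainder estimate. We include a short proof of the version we need, without claiming that its remainder is new or optimal. A discrete counterpart for nodal elements on quasi-uniform meshes is given in \cite{XuZZ}.

In this subsection $\|\cdot\|$ is the $L^2$ norm. Let $\mathcal X_N=H_0(\curl)\cap H(\dv)$. Let $\mathcal X_T=H(\curl)\cap H_0(\dv)$ if $d=3$, and let $\mathcal X_T$ be the scalar space $H^1(\Omega)$ if $d=2$. Write $\|\mathsf Du\|^2=\|\curl u\|^2+\|\dv u\|^2$ for fields and $\mathsf D=\nabla$ for scalars. We use three known results.
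\begin{itemize}
\item[(a)] Both $\mathcal X_N$ and $\mathcal X_T$ embed continuously in $H^{1/2}(\Omega)$ \cite{Cos}. The planar case follows by passing to a prism.
\item[(b)] There are uniformly $L^2$-bounded projections $\Pi$ and $\Pi'$ onto the edge element space and the next space of the discrete de Rham complex, with boundary conditions, such that $\curl\Pi=\Pi'\curl$ on $H_0(\curl)$ \cite{CW}. By interpolation between $L^2$ and $H_0^1$, their errors are $O(h^{1/3}\|u\|_{H^{1/3}})$.
\item[(c)] The counting function of the Dirichlet Laplacian satisfies $N_D(\mu)=\sigma_{c_\Omega}(\mu)/(d-1)+O(\mu^{(d-1)/2}\log(2+\mu))$ \cite{Cou}.
\end{itemize}

\begin{lem}\label{le:reg}
For $\kappa\ge1$ and $u$ in $\mathcal X_N$ or $\mathcal X_T$,
\[
\|u\|_{H^{1/3}}\lesssim\kappa^{1/3}\big(\|u\|+\kappa^{-1}\|\mathsf Du\|\big).
\]
\end{lem}
\begin{pf}
Each $x_0\in\bar\Omega$ has a ball $B(x_0,2r(x_0))$ in which $\Omega$ coincides with a cone with vertex $x_0$. By compactness there is $r_*>0$ such that each ball $B(x,r)$ with $x\in\bar\Omega$ and $r\le r_*$ lies in some $B(x_0,r(x_0))$. A dilation about $x_0$ by a factor $s\in[1,2]$ maps $\Omega\cap B(x,r)$ onto a set $\Omega\cap B(x',sr)$ with $x'\in\bar\Omega$. Let $r=r_*/\kappa$. By iteration, a map $z\mapsto\kappa z+\text{const}$ takes $\Omega\cap B(x,r)$ onto some $\Omega\cap B(x',r_*)$.

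Multiply $u$ by a cutoff that is supported in $B(x,r)$, equals $1$ on $B(x,r/2)$ and has gradient $O(\kappa)$. Transport the product by this map and extend it by zero. The result lies in the same space as $u$. By (a) and scaling,
\[
|u|^2_{H^{1/3}(\Omega\cap B(x,r/2))}\lesssim\kappa^{2/3}\int_{\Omega\cap B(x,r)}\big(|u|^2+\kappa^{-2}|\mathsf Du|^2\big).
\]
Sum over a maximal $r/4$-separated set of centers. This bounds the part of the Slobodeckij double integral in which the two points are less than $r/4$ apart. The remaining part is $O(r^{-2/3}\|u\|^2)$.
\end{pf}

Let $N$ count the Maxwell eigenvalues on the divergence-free fields in $H_0(\curl)$. We first show that
\begin{equation}\label{eq:cw}
N(\kappa^2)=\sigma_{c_\Omega}(\kappa^2)+O(\kappa^{d-2/3}),\qquad\kappa\ge1 .
\end{equation}
By the Helmholtz decomposition, the form $\|\mathsf Du\|^2$ on $\mathcal X_N$ has the counting function $N+N_D$. On $(H_0^1)^d$ it equals $\|\nabla u\|^2$, so $N+N_D\ge dN_D$.

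For the converse let $w=\kappa^{-2/3}$. Choose $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and gradients $O(1/w)$, such that $\chi_1=0$ within distance $w$ of $\partial\Omega$ and $\chi_2=0$ beyond distance $2w$. For $u\in\mathcal X_N$ we have $\chi_1u\in(H_0^1)^d$ and
\[
\|\mathsf D(\chi_1u)\|^2+\|\mathsf D(\chi_2u)\|^2=\|\mathsf Du\|^2+\int_\Omega(|\nabla\chi_1|^2+|\nabla\chi_2|^2)|u|^2 .
\]
The min-max principle gives $(N+N_D)(\kappa^2)\le dN_D(\mu')+N_w(\mu')$ with $\mu'=\kappa^2+O(\kappa^{4/3})$. Here $N_w$ is the counting function for fields in $\mathcal X_N$ that vanish beyond distance $2w$ from $\partial\Omega$.

Let $u$ be such a field with $\|\mathsf Du\|^2\le\mu'\|u\|^2$. Extension by zero is bounded in $H^{1/3}$, so $\|u\|_{H^{1/3}(\R^d)}\lesssim\kappa^{1/3}\|u\|$ by Lemma~\ref{le:reg}. Suppose that $u$ has mean zero on all cubes of a grid with spacing $\vartheta/\kappa$. The fractional Poincar\'e inequality then gives $\|u\|\lesssim\vartheta^{1/3}\|u\|$, so $u=0$ for a small fixed $\vartheta$. Only $O(w\kappa^d)$ cubes meet the layer. Hence $N_w(\mu')\lesssim\kappa^{d-2/3}$, and (c) proves \eqref{eq:cw}.

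Next we show that, for $\mu\le\kappa^2$ and small $\kappa h$,
\begin{equation}\label{eq:comp}
N\Big(\frac{(1-\epsilon)^2}{(1+\epsilon)^2}\,\mu\Big)\le N_h(\mu)\le N\Big(\frac{\mu}{(1-\epsilon)^2}\Big),\qquad\epsilon=O((\kappa h)^{1/3}).
\end{equation}
Let $u_h$ lie in the span of the discrete eigenfunctions with $\mu_j\le\mu$, and let $u$ be its $L^2$ projection onto the divergence-free fields. Then $\curl\Pi u=\curl u_h$. So $\Pi u-u_h$ is a discrete gradient, and it is orthogonal to both $u$ and $u_h$. By (b) and Lemma~\ref{le:reg},
\[
\|u-u_h\|\le\|u-\Pi u\|\le\epsilon\|u_h\| .
\]
Since $\curl u=\curl u_h$, the min-max principle gives the right inequality.

Now let $u\neq0$ lie in the span of the Maxwell eigenfunctions with eigenvalues at most $\kappa^2$. Then $\curl u\in\mathcal X_T$ and $\|\mathsf D\curl u\|\le\kappa\|\curl u\|$. Let $v_h$ be the component of $\Pi u$ orthogonal to the discrete gradients. Again by (b) and Lemma~\ref{le:reg},
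\[
\|\curl v_h\|=\|\Pi'\curl u\|\le(1+\epsilon)\|\curl u\|,\qquad
\|v_h\|\ge\frac{(\Pi u,u)}{\|u\|}\ge(1-\epsilon)\|u\| .
\]
This gives the left inequality. Theorem~\ref{th:weyl} follows from \eqref{eq:cw} and \eqref{eq:comp}.\hfill$\square$

\subsection{Proof of Lemma~\ref{le:box}}

We average over the quadratic form, as in Sarnak's study of pair correlations \cite{Sar}. Let $c=c_{\Omega_\beta}/(d-1)$ and $\rho=1/16$. Then $\sigma_c(\mu)$ is the volume of $\{\xi\in\R_+^d:Q_\beta(\xi)\le\mu\}$. The numbers $Q_\beta(l)$ are almost surely distinct. We use the coordinate $x=\mu^{d/2}-k^d$. On $[k^2/4,4k^2]$ the map $x\mapsto t$ is uniformly bi-Lipschitz and fixes $0$.

Let $I\subset[E,16E]$, $E\ge1$, be an interval of length $w$. For $\xi,\xi'\in\R_+^d$, let $\Psi(\xi,\xi')$ be the probability that both $Q_\beta(\xi)$ and $Q_\beta(\xi')$ lie in $I$. Put $v=(\xi_i^2)_i$ and $v'=(\xi_i'^2)_i$. Then $\Psi=0$ unless $|v|\asymp|v'|\asymp E$, and
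\begin{equation}\label{eq:pair}
\Psi(\xi,\xi')\lesssim\frac wE\min\Big\{1,\frac{w}{|v-v'|}\Big\}.
\end{equation}
Indeed, the event lies in the slabs $\{\beta\cdot v\in I\}$ and $\{|\beta\cdot(v-v')|\le w\}$, of widths $w/|v|$ and $2w/|v-v'|$. The first slab suffices if $|v-v'|<10w$. Otherwise, any $\beta$ in the event has $\beta\cdot v/|v|\ge1$ and $|\beta\cdot(v-v')|/|v-v'|\le1/10$. So the slabs cross at an angle bounded away from zero, which proves \eqref{eq:pair}.

Taking $\xi=\xi'$ and summing over $\mathbb N_0^d$, we find that an eigenvalue lies within $k^{-d}$ of $k^2$ with probability $O(k^{-2})$.

\emph{Separation.} For distinct lattice points, $|v-v'|\gtrsim\prod_i(1+|v_i-v_i'|)^{1/d}$. Moreover,
\[
\sum_{j,j'\le R}(1+|j^2-j'^2|)^{-1/d}\lesssim R^{2-2/d}.
\]
By \eqref{eq:pair}, the expected number of pairs in $I$ is therefore $O(w^2E^{d-2})$. Thus an $x$-interval of length $s\lesssim1$ contains two points with probability $O(s^2)$.

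Let $\Gamma_1\ge1$. Cover each $x$-interval $[j,j+1]$, $j\in\mathbb Z$, by overlapping intervals of length $\asymp\Gamma_1^{-1}(1+|j|)^{-2}$, and sum over $j$. Outside an event of probability $O(1/\Gamma_1)$, each point has $x$-distance at least $\Gamma_1^{-1}(1+|x|)^{-2}$ from all others. This gives \eqref{eq:R2} for $z\in[k^2/2,2k^2]$. For the other $z$ in the required range, $|t(z)|\asymp k^d$ and the gaps in $t$ are at least $\Gamma_1^{-1}k^{-O(1)}$. So \eqref{eq:R2} holds there too if $\Gamma$ is large.

\emph{Counting.} Let $I\subset[k^2/4,4k^2]$ have $x$-length $U\ge1$, so that $w\asymp Uk^{2-d}$. Let $\varpi$ be the counting measure of $\mathbb N^d$ minus the Lebesgue measure of $\R_+^d$. The increment $Y$ of $X$ over $I$ satisfies
\[
\mathbb EY^2=\iint\Psi(\xi,\xi')\,d\varpi(\xi')\,d\varpi(\xi).
\]
The function $\Psi$ is the volume of a polytope with a bounded number of faces. It is therefore semialgebraic in $\xi$, $\xi'$ and the endpoints of $I$. By cell decomposition \cite{vdD}, its restriction to any coordinate line has a uniformly bounded number of monotone pieces. On such a line, the sum over $\mathbb N$ and the integral over $\R_+$ differ by at most the total variation, and hence by a constant times the supremum.

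Fix $\xi$, and replace the sums over $\xi'$ by integrals one coordinate at a time. Let $\Delta$ be $\xi'-\xi$ with the current coordinate deleted, so that $|v-v'|\gtrsim|\Delta|^2$. By \eqref{eq:pair}, the error on one line is $O(wk^{-2}\min\{1,w/|\Delta|^2\})$. Summing or integrating over the other coordinates, which are $O(k)$, gives
\[
\Big|\int\Psi(\xi,\xi')\,d\varpi(\xi')\Big|\lesssim\frac w{k^2}\times
\begin{cases}1+\sqrt w,&d=2,\\1+w\log k,&d=3.\end{cases}
\]
Since $1\le U\lesssim k^d$, the last factor is $O(U^{3/4})$ in both cases. The relevant $\xi$ have $|\varpi|$-measure $O(k^d)$. Hence $\mathbb EY^2\lesssim U^{7/4}$.

Apply Chebyshev's inequality to those $x$-intervals $[0,j^{16}]$ and $[-j^{16},0]$, $j\ge1$, that lie in the above range. Each has $|Y|>\Gamma_1j^{15}$ with probability $O(\Gamma_1^{-2}j^{-2})$. So with probability $1-O(\Gamma_1^{-2})$ this happens for none of them. Since $N_S$ is monotone and $(j+1)^{16}-j^{16}\lesssim j^{15}$, we obtain \eqref{eq:R1} on $[k^2/2,2k^2]$.

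For the other $\mu\le2k^{2+2d\rho}$ we have $|t(\mu)|\asymp k^d$. The elementary lattice point estimate gives
\[
|X(\mu)|+|X(k^2)|\lesssim k^{(d-1)(1+d\rho)}\le k^{d(1-\rho)},
\]
because $d^2\rho\le1$. Choosing first $\Gamma_1$ and then $\Gamma$ large completes the proof.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AKM} O.~Axelsson, J.~Kar\'atson and F.~Magoul\`es, Robust superlinear Krylov convergence for complex noncoercive compact-equivalent operator preconditioners, SIAM J. Numer. Anal., 61 (2023), 1057--1079.
\bibitem{BG} B.~Beckermann and S.~G\"uttel, Superlinear convergence of the rational Arnoldi method for the approximation of matrix functions, Numer. Math., 121 (2012), 205--236.
\bibitem{BH} B.~Beckermann and T.~Helart, On the sharpness of the weighted Bernstein--Walsh inequality, with applications to the superlinear convergence of conjugate gradients, arXiv:1707.07871.
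\bibitem{BK1} B.~Beckermann and A.~B.~J. Kuijlaars, Superlinear convergence of conjugate gradients, SIAM J. Numer. Anal., 39 (2001), 300--329.
\bibitem{BK2} B.~Beckermann and A.~B.~J. Kuijlaars, On the sharpness of an asymptotic error estimate for conjugate gradients, BIT, 41 (2001), 856--867.
\bibitem{CM} T.~Chen and G.~Meurant, Near-optimal convergence of the full orthogonalization method, arXiv:2403.07259.
\bibitem{CW} S.~H. Christiansen and R.~Winther, Smoothed projections in finite element exterior calculus, Math. Comp., 77 (2008), 813--829.
\bibitem{CGK} J.-M. Combes, F.~Germinet and A.~Klein, Generalized eigenvalue-counting estimates for the Anderson model, J. Stat. Phys., 135 (2009), 201--216.
\bibitem{Cos} M.~Costabel, A remark on the regularity of solutions of Maxwell's equations on Lipschitz domains, Math. Methods Appl. Sci., 12 (1990), 365--368.
\bibitem{Cou} R.~Courant, \"Uber die Eigenwerte bei den Differentialgleichungen der mathematischen Physik, Math. Z., 7 (1920), 1--57.
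\bibitem{vdD} L.~van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{EG} R.~Estrin and C.~Greif, On nonsingular saddle-point systems with a maximally rank deficient leading block, SIAM J. Matrix Anal. Appl., 36 (2015), 367--384.
\bibitem{Fil} N.~Filonov, Weyl asymptotics for the spectrum of the Maxwell operator in Lipschitz domains of arbitrary dimension, St. Petersburg Math. J., 25 (2014), 117--149.
\bibitem{FKLR} F.~Francesconi, J.~Kar\'atson, B.~Lados and J.~Rowlett, Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues, arXiv:2610.14946.
\bibitem{GS} C.~Greif and D.~Sch\"otzau, Preconditioners for the discretized time-harmonic Maxwell equations in mixed form, Numer. Linear Algebra Appl., 14 (2007), 281--297.
\bibitem{GW} C.~Greif and M.~Wathen, Conjugate gradient for nonsingular saddle-point systems with a maximally rank-deficient leading block, J. Comput. Appl. Math., 358 (2019), 1--11.
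\bibitem{IT} K.~G. Ivanov and V.~Totik, Fast decreasing polynomials, Constr. Approx., 6 (1990), 1--20.
\bibitem{LXZZ} Y.~Liang, H.~Xiang, S.~Zhang and J.~Zou, Preconditioners and their analyses for edge element saddle-point systems arising from time-harmonic Maxwell's equations, Numer. Algorithms, doi:10.1007/s11075-020-00889-7.
\bibitem{MGSS} P.~Marchand, J.~Galkowski, A.~Spence and E.~A. Spence, Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?, arXiv:2102.05367.
\bibitem{Min} N.~Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys., 177 (1996), 709--725.
\bibitem{NCL} H.~Q. Nguyen, K.~Cools and C.~V. Le, Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning, arXiv:2612.08715.
\bibitem{Sar} P.~Sarnak, Values at integers of binary quadratic forms, in Harmonic Analysis and Number Theory, CMS Conf. Proc. 21, 1997, 181--203.
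\bibitem{Ven} N.~A. Veniaminov, Estimate for the remainder in the Weyl asymptotics of the spectrum of the Maxwell operator in Lipschitz domains, J. Math. Sci., 169 (2010).
\bibitem{XZZ} H.~Xiang, S.~Zhang and J.~Zou, Preconditioners and their analyses for edge element saddle-point systems arising from time-harmonic Maxwell equations, arXiv:1610.03196.
\bibitem{XuZZ} J.~Xu, H.~Zhang and L.~Zikatanov, On the Weyl's law for discretized elliptic operators, arXiv:1705.07803.
\end{thebibliography}

\end{document}
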